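# Inapproximability of Belief Propagation Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

*We ask how accurately the fixed point equations of sum-product belief propagation can be satisfied in polynomial time, for pairwise models with $q$ labels and with the error of every message measured multiplicatively. One linear optimization over the local marginal polytope achieves the factor $q$. We prove that this is optimal up to the exponent. Unless the class UEOPL is solvable in subexponential time, there is $c>0$ such that the factor $q^c$ cannot be achieved for any sufficiently large fixed $q$. The hard models have unbounded degree and potentials of exponential range.*

## 1. Introduction

Two standard inference methods for graphical models are defined on the local marginal polytope. The LP relaxation minimizes a linear function over it, which Průša and Werner [13] showed to be as hard as general linear programming. Sum-product *belief propagation* (BP) looks for a stationary point of the Bethe free energy on it [20]. Such points correspond to fixed points of the message updates. They always exist, but BP need not converge to one.

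Convergent alternatives to BP are known [21, 8], without general polynomial bounds. Shin [15] asked whether the fixed point equations can be satisfied up to a factor $1+\varepsilon$ in polynomial time. Extending [4], he showed that they can for binary models with bounded potentials and logarithmic degree.

We show that in general even a very large factor is out of reach. Call a set of messages a *$G$-fixed point* if one BP update changes the ratio of any two components of any message by at most a factor $G$.

**Theorem 1.** *Unless every problem in UEOPL is solvable in subexponential time, there is $c>0$ such that, for every sufficiently large fixed $q$, no polynomial-time algorithm finds a $q^c$-fixed point of every pairwise model with $q$ labels.*

Here *subexponential* means $2^{\mathcal O(n^\delta)}$ for every $\delta>0$. The class UEOPL [7] contains simple stochastic games and the P-matrix linear complementarity problem, for which no such algorithms are known. There is also cryptographic evidence for the assumption [5, 9]. A weaker assumption suffices if $q$ may grow.

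**Theorem 2.** *Let $\delta\in(0,1)$ and let $q$ be part of the input. Unless every problem in UEOPL is solvable in quasi-polynomial time, no polynomial-time algorithm finds a $2^{(\log q)^{1-\delta}}$-fixed point of every pairwise model.*

Both theorems hold for strictly positive potentials whose logarithms are polynomially bounded integers. A short argument gives the complementary upper bound.

**Theorem 3.** *A $q$-fixed point of a pairwise model with $q$ labels and finite weights can be found in polynomial time, using one linear optimization over the local marginal polytope.*

Thus, under the assumption of Theorem 1, the best achievable factor is $q^{\Theta(1)}$. We know of no earlier result that excludes even one constant factor.

The proof starts from the construction NEGPOWERS of [13], which forces exponentially small pseudomarginals. We give a version that tolerates large errors. Objects of very different scales then influence each other in one direction only, so they can form circuits. The main step is to send information in the opposite direction, from a small scale to a large one. It travels through a stack of copies of a probabilistically checkable proof.

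Several ingredients are borrowed. Geometrically decreasing weights are common in hardness proofs for local search, *e.g.* [16]. The stack resembles spatial coupling [11]. Undecided bits are handled by averaging, as in [6].

## 2. Approximate fixed points

A *model* consists of a graph $(V,E)$ of *objects*, a set $K$ of $q$ *labels*, and rational *weights* $g_u(k)$ and $g_{uv}(k,\ell)$. Its *potentials* are $\psi=2^{-g}$. Logarithms are binary unless a base is shown.

A *message* $m_{uv}$ from $u$ to a neighbor $v$ is a positive vector indexed by $K$. Algorithms may output its logarithm. The *cavity* and the *update* are
$$c_{uv}(k)=\psi_u(k)\prod_{w\in N_u\setminus\{v\}}m_{wu}(k),\qquad \hat m_{uv}(\ell)=\sum_{k}c_{uv}(k)\,\psi_{uv}(k,\ell),\tag{1}$$
where $N_u$ is the set of neighbors of $u$.

Positive vectors $f,f'$ *agree up to $G$* if $f(k)/f(\ell)\le Gf'(k)/f'(\ell)$ for all $k,\ell$. This relation is preserved when a positive matrix is applied to both vectors. The messages form a $G$-fixed point if every $m_{uv}$ agrees with $\hat m_{uv}$ up to $G$.

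The *beliefs* are the probability distributions
$$b_u\propto\psi_u\prod_{w\in N_u}m_{wu},\qquad b_{uv}(k,\ell)\propto c_{uv}(k)\,\psi_{uv}(k,\ell)\,c_{vu}(\ell).$$
At a $G$-fixed point, $b_u$ agrees up to $G$ with the marginal of $b_{uv}$. Hence their components differ by at most a factor $G$, also after conditioning on a set of labels. For $G=1$ the beliefs lie in the local marginal polytope.

A *generalized model* may have loops and parallel edges, and each object may have its own set of at most $q$ labels. Each edge then has two ends. The cavity at an end omits only the message that arrives through this end.

**Lemma 4.** *Given $G_0\ge2$ and a generalized model with integer weights in unary, one can build in polynomial time an ordinary model with $q$ labels and integer weights in unary, whose $G_0$-fixed points yield $8G_0^3$-fixed points of the given model with rational messages.*

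*Proof.* Add the missing labels, with pairwise potential 1. The ratios within a message are bounded by the accuracy times the range of the pairwise potentials. So if the new labels get small enough unary potentials, they change no update by more than a factor 2.

Next replace each edge by a path of three edges. The middle edge keeps the original potentials. The outer edges have potential 1 on the diagonal, and potentials so small elsewhere that the product of the three matrices is between $\psi_{uv}$ and $2\psi_{uv}$. The errors along a path multiply to at most $G_0^3$. Rounding the messages costs another factor 2. □

## 3. The input problem

The problem LINE is given by two circuits with $\mathcal O(n)$ gates. They act on a *time* $t\in\{0,\dots,2^n-1\}$ and a *key* $x\in\{0,1\}^n$. The first circuit decides whether $(t,x)$ is *valid*, and $(0,0^n)$ is valid. The second computes a key $\mathrm{next}(t,x)$. The task is to find one of the following:

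- an *end*, that is, a valid $(t,x)$ such that $t=2^n-1$ or $(t+1,\mathrm{next}(t,x))$ is not valid;
- a *collision*, that is, two different keys valid for the same time.

LINE is UEOPL-hard. Take an instance of the defining problem of the class [7], with successor $S$ and potential $\Pi$. Declare $(t,x)$ valid if $S(x)\ne x$ and either $t=\Pi(x)$ or $\Pi(x)<t<\Pi(S(x))$. Let $\mathrm{next}(t,x)$ be $x$ if $t+1<\Pi(S(x))$, and $S(x)$ otherwise. Pad times and keys with zeros. An end gives a place where the line stops or the potential fails to increase. A collision gives two vertices with equal or interleaved potentials. Each of these yields a solution in the sense of [7].

We now turn validity into a labeling problem. The methods are standard [2, 14], and parameters similar to ours appear in [1]. We give a proof because we need whole labels to be decoded, and each key to have exactly one encoding.

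**Lemma 5.** *Given a LINE instance, an integer $d\ge1$ and $\sigma\le1/2$, one can construct a biregular bipartite multigraph whose vertices are called points and windows. Each vertex has a set of labels, each edge has a set of compatible label pairs, and each time $t$ determines which labels are admissible. The following hold.*

1. *Two sets on opposite sides, of densities $\alpha$ and $\alpha'$, span at least a fraction $\alpha\alpha'-\sigma$ of the edges.*
2. *Each valid $(t,x)$ has an honest labeling, which is admissible for $t$ and compatible on all edges.*
3. *From $t$ and a labeling of the points, one can compute a list of keys valid for $t$ with the following property. For every partial admissible labeling of the windows, at most a fraction $\sigma$ of all edges carry a compatible pair that is not the honest pair of a listed key.*

*There are $(d/\sigma)^{\mathcal O(d^6)}$ labels. The size of the graph and the time of all these computations are $(d/\sigma)^{\mathcal O(d^6+dn^{2/d})}$.*

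The proof uses two known facts about polynomials of degree at most $e$ on $\mathbb F^M$, where $\mathbb F$ is a large finite field and $M\ge3$. A *cube* is an affine subspace of dimension 3.

- **Cube test** [3]. There are absolute constants $a_1,a_2>0$ with the following property. Let each cube be assigned a polynomial of degree at most $e$. Choose a random point and two independent random cubes through it. Suppose that their polynomials agree at the point with probability at least $\varepsilon\ge a_1e^4/\sqrt{|\mathbb F|}$. Then some polynomial of degree at most $e$ on $\mathbb F^M$ restricts to the assigned polynomial on at least a fraction $a_2\varepsilon$ of the cubes.
- **List decoding** (the Johnson bound and [12]). If $\varepsilon\ge2\sqrt{e/|\mathbb F|}$, at most $2/\varepsilon$ polynomials agree with a given function on at least a fraction $\varepsilon$ of the points. They can be listed in time $|\mathbb F|^{\mathcal O(M)}$.

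*Proof of Lemma 5.* Let $|\mathbb F|$ be of order $(d/\sigma)^C$ for a large absolute constant $C$.

*Honest polynomials.* Let $y$ consist of the constant 1, the bits of $t$ and $x$, and the values of all gates of the validity circuit. Pad it with zeros and index it by $[m]^d$, where $2\le m=\mathcal O(n^{1/d})$. The keys valid for $t$ correspond one-to-one to the solutions of a system
$$y_{(1,\dots,1)}=1,\qquad \sum_{a,b}\phi_t(c,a,b)\,y_ay_b=0\quad(c\in[m]^d).$$
Let $Y$ and $\Phi_t$ be the multilinear forms with coefficient tensors $y$ and $\phi_t$. Let $Z$ be the unique multilinear form in $d$ vectors $r=(r_1,\dots,r_d)$ and $2d$ matrices $X$ such that
$$Z(r,u_1v_1^\top,\dots,u_{2d}v_{2d}^\top)=\Phi_t(r,u)\,Y(v_1,\dots,v_d)\,Y(v_{d+1},\dots,v_{2d}).\tag{2}$$
With $e_1$ the first unit vector and $I$ the identity matrix, the system reads
$$Y(e_1,\dots,e_1)=1,\qquad Z(r,I,\dots,I)=0.\tag{3}$$
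The *honest polynomial* of $(t,x)$ is $P(v,r,X)=Y(v)+Z(r,X)$. It has degree at most $3d$ and $M=2dm+2dm^2$ variables.

For an arbitrary $P$ of degree at most $3d$, put $Y(v)=P(v,0,0)$ and $Z(r,X)=P(0,r,X)$. Then $P$ is honest for a key valid for $t$ exactly when the following identities hold:

- $P=Y+Z$;
- linearity of $Y$ and $Z$ in each argument, in the form $F(a+\lambda a')=F(a)+\lambda F(a')$;
- identities (2) and (3).

A *test* $\tau$ assigns values to the $\mathcal O(dm^2)$ variables of these identities and checks them all. It reads $P$ at $\nu=\mathcal O(d)$ points, which do not depend on $t$. The identities have degree at most $9d$. So a polynomial that is not honest passes at most a fraction $9d/|\mathbb F|$ of the tests.

*The graph.* The points are the elements of $\mathbb F^M$. Their labels are the elements of $\mathbb F$, all admissible. A window is a tuple $(\tau,z_0,\dots,z_3)$ with $z_i\in\mathbb F^M$. Let $\gamma_\tau$ be the curve of degree less than $\nu$ that visits the points read by $\tau$ at fixed parameters $\xi_1,\dots,\xi_\nu$. Put
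$$\pi(\xi,s)=\gamma_\tau(\xi)+s_0z_0+\dots+s_3z_3 .$$
The labels of the window are the polynomials $p(\xi,s)$ of total degree at most $3d\nu$ and of degree at most $3d$ in $s$. A label is admissible if the values $p(\xi_i,0)$ pass the test $\tau$ for $t$.

For each $(\xi,s)$ with $s_0\ne0$, an edge joins the window to the point $\pi(\xi,s)$. Compatibility means that the point has label $p(\xi,s)$. The honest labeling consists of the values of $P$ and the polynomials $P\circ\pi$. This gives property 2 and the size bounds.

For a random window, each $\pi(\xi,s)$ with $s_0\ne0$ is uniform, so the graph is biregular. Two such points are independent unless their vectors $s$ are proportional. Hence the fraction of a window's edges that enter a fixed set has variance at most $|\mathbb F|^{-3}$. Property 1 follows by the Cauchy–Schwarz inequality.

*Bad cubes.* Let $f$ label the points and put $\alpha=\sigma/5$. Let $\mathcal L$ be the list of polynomials of degree at most $3d$ that have agreement at least $\alpha/2$ with $f$. Then $|\mathcal L|\le4/\alpha$. We output the keys of its honest members.

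Call a cube *bad* if some polynomial of degree at most $3d$ on it has agreement at least $\alpha$ with $f$ and is not a restriction of a member of $\mathcal L$. We claim that at most a fraction $\alpha$ of the cubes are bad.

Suppose otherwise. Assign such a polynomial to each bad cube, and distribute the constant polynomials evenly among the other cubes. By convexity, the cube test accepts with probability at least $\alpha^4$. So some $P$ matches a fraction $a_2\alpha^4$ of the cubes.

The cubes that are matched and not bad form a fraction at most $3d/|\mathbb F|$. For constant $P$ this follows from the even distribution. For nonconstant $P$, it bounds the probability that $P$ takes equal values at two distinct random points.

Thus the matched bad cubes form a fraction at least $a_2\alpha^4/2$, and in particular $P\notin\mathcal L$. But then, by Chebyshev's inequality, $P$ has agreement at least $\alpha$ on at most a fraction $4/(\alpha^2|\mathbb F|^3)$ of the cubes. This contradiction proves the claim.

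*Property 3.* Fixing a window, $\xi$ and $s_0$ gives a *slice* of edges. A random slice is a uniformly random cube, unless $z_1,z_2,z_3$ are dependent. Dependent slices and bad cubes each account for at most a fraction $\alpha$ of the edges. So do the compatible edges of the slices in which less than a fraction $\alpha$ is compatible.

On every other labeled slice, the window's label $p$ coincides with $P\circ\pi$ for some $P\in\mathcal L$. The case $p\ne P\circ\pi$ accounts for at most a fraction $3d\nu|\mathcal L|/(|\mathbb F|-1)\le\alpha$ of the edges. If $p=P\circ\pi$ and $P$ is not honest, then $P$ passes $\tau$. This accounts for at most $9d|\mathcal L|/|\mathbb F|\le\alpha$. All remaining compatible edges carry the honest pair of a listed key. □

## 4. Encoding

In this section we prove the following statement and derive Theorems 1 and 2 from it.

**Theorem 6.** *Let $d\ge1$ and let $G\ge\max\{d,64\}$ be a power of two. In time $G^{\mathcal O(d^6+dn^{2/d})}$, a LINE instance can be encoded as a generalized model with $G^{\mathcal O(d^6)}$ labels and integer weights in unary. From any $G$-fixed point with rational messages, an end or a collision can be computed in polynomial time.*

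We apply Lemma 5 with $\sigma=H^{-3}$, where $H=G^{4000}$. Let $q$ bound the number of labels of an object.

The model has *hubs* $h_0,\dots,h_D$ and *working objects*. Each working object has a *level* in $\{0,\dots,D\}$. Every object has the label 0, and its other labels are called *active*. Unary potentials are 1 unless stated otherwise.

Let $\Delta$ be the largest degree of a working object and $N$ the total number of edge ends. Put
$$R=H^{3\Delta},\qquad J=RG^{7D+9}.$$
Let $Y$ be the least power of two that is at least $q(GJR)^N$ times the largest ratio of unary potentials in one object. Put
$$U=Y^4,\qquad X=(GU)^N,\qquad W=X^{10}.$$
We check in §4.4 that these choices are not circular.

Fix a $G$-fixed point. Write $s_v$ for the belief that $v$ is active, and $p_v$ for the belief $b_v$ conditioned on the active labels.

### 4.1. Elementary constructions

LINK of strength $W$ joins a set $A$ of labels of $u$ to a set $B$ of labels of $v$. Its potential is $W$ if the statements $k\in A$ and $\ell\in B$ are both true or both false, and 1 otherwise.

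Let $\omega_u$ and $\omega_v$ be the odds of $A$ and $B$ in the two cavities. The update into $v$ multiplies the labels in $B$, relative to the others, by $\varphi_W(\omega_u)\in[1/W,W]$, where
$$\varphi_W(\omega)=\frac{1+W\omega}{W+\omega},\qquad \tfrac12\min\{\omega,W\}\le\varphi_W(\omega)\le\omega+\frac1W.\tag{4}$$
This description and the next lemma also apply with $U$ in place of $W$.

**Lemma 7.** *If $b_u(A)\ge G^3b_v(B)$, then $\omega_u\ge Wb_u(A)/(2G)$ and $\omega_v\le1/W$.*

*Proof.* Under $b_{uv}$, the events "neither", "only $A$", "only $B$" and "both" have probabilities proportional to $W$, $\omega_u$, $\omega_v$ and $W\omega_u\omega_v$. The event $A$ has probability at least $b_u(A)/G$, and $B$ at most $b_u(A)/(2G)$. So "only $A$" has probability at least $b_u(A)/(2G)$ and is at least as likely as "both". Comparing it with "neither" and with "both" gives the two bounds. □

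SCALES connects the hubs, each of which has $Q=G^4$ active labels. It has three kinds of links.

- A loop of strength $W$ links the active labels of $h_0$ to its label 0.
- For each $i<D$ and each active label $k$ of $h_i$, a link of strength $W$ joins $\{k\}$ to the active labels of $h_{i+1}$.
- A link of strength $U$ joins the active labels of each working object of level $i$ to those of $h_i$.

All other edges will join working objects and have potentials in $[1,JR]$. Write $s_i=s_{h_i}$.

**Lemma 8.** *We have $G^{-4}\le s_0\le1-G^{-4}$ and $G^{-7}\le s_{i+1}/s_i\le G^{-1}$. A working object $v$ of level $i$ satisfies $G^{-3}\le s_v/s_i\le G^3$.*

*Proof.* Consider the ratio $b(k)/b(0)$ for an active label $k$ of a hub. Among the updates from the next hub, only the one for $k$ affects this ratio. The working objects and all message errors contribute a factor within $X^{\pm1}$. So everything except the updates from the previous hub, or from the loop, contributes a factor within $(WX)^{\pm1}$.

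Suppose that one of $s_0$ and $1-s_0$ is at least $G^3$ times the other. By Lemma 7 and (4), the two updates of the loop together favor the less likely set by at least $W^2/(16G)>QWX$. This is impossible, which proves the first claim.

Assume the bounds up to $s_i$. Let $\omega_k$ be the cavity odds of label $k$ of $h_i$ in its link to $h_{i+1}$. Up to a factor $X^{\pm1}$ due to errors, the cavity ratio of $k$ to 0 does not depend on $k$. In this cavity, the labels other than $k$ have total weight between 1 and $G/(1-s_i)\le G^5$, relative to label 0. Therefore $\omega_k\le X^3\omega_{k'}$ for all $k,k'$.

Suppose $s_{i+1}<G^{-7}s_i$. Apply Lemma 7 to a label $k$ with belief at least $s_i/Q$. It gives $\omega_k\ge W/X$, so all the odds are at least $W/X^4$. Each active label of $h_{i+1}$ is then favored by at least $(W/(2X^4))^Q/(WX)>1$, a contradiction.

Suppose $s_{i+1}>s_i/G$. Apply Lemma 7, with the two ends exchanged, to a label $k$ with belief at most $s_i/Q$. It gives $\omega_k\le1/W$, so all the odds are at most $X^3/W$. Then
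$$s_{i+1}\le Q\,(2X^3/W)^Q\,WX\le1/X<s_i/G,$$
again a contradiction.

At a working object $v$, everything except the update from the hub contributes a factor within $Y^{\pm1}$. If $s_i\ge G^3s_v$, this update favors the active labels by at least $Us_i/(4G)>Y$, so $s_v>1/2$. If $s_v\ge G^3s_i$, it multiplies them by at most $2/U$, so $s_v\le2qY/U<s_i$. Both cases are contradictory. □

CONTACT is an edge between working objects $u,v$, specified by a table $\theta(k,\ell)\in[1,R]$ on their active labels. Its potential is $J\theta(k,\ell)$ if both labels are active, and 1 otherwise.

Let $\omega_u$ be the cavity odds that $u$ is active, and let $\gamma_u$ be its cavity normalized on the active labels. On the active labels of $v$, the update is proportional to the *vote*
$$w_v(\ell)=1+\lambda_v\sum_k\gamma_u(k)\big(\theta(k,\ell)-1\big),\qquad \lambda_v=\frac{J\omega_u}{1+J\omega_u}.$$
Put $Z_v=\sum_\ell\gamma_v(\ell)w_v(\ell)$. Both $w_v(\ell)$ and $Z_v$ lie between 1 and $\max\theta$. The same notation is used with $u$ and $v$ exchanged.

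On active pairs, $b_{uv}(k,\ell)=\kappa\,\gamma_u(k)\gamma_v(\ell)\theta(k,\ell)$ for a constant $\kappa$. Computing the marginals of $b_{uv}$ gives
$$s_vp_v(\ell)\approx\frac{\kappa\,\gamma_v(\ell)w_v(\ell)}{\lambda_v},\qquad s_v\approx\frac{\kappa Z_v}{\lambda_v},\qquad p_v(\ell)\approx\frac{\gamma_v(\ell)w_v(\ell)}{Z_v},\tag{5}$$
where $\approx$ means equality within a factor $G$. Moreover,
$$\max\{\lambda_u,\lambda_v\}\ge1/2.\tag{6}$$
Otherwise $\omega_u,\omega_v<1/J$, and so $s_u\le G(1+R)/J<G^{-7D-7}$, contrary to Lemma 8.

ARROW from $u$ to $v$ is a contact in which the level of $v$ exceeds that of $u$ by at least $2\log R+9$.

**Lemma 9.** *On the active labels, the message of an arrow into $u$ agrees up to $G^4$ with a constant. Its message into $v$ agrees up to $G^4$ with $\ell\mapsto\sum_kp_u(k)\theta(k,\ell)$.*

*Proof.* Lemma 8 gives $s_v/s_u\le G^{-3}R^{-2}$. By (5), $\lambda_u\le G^2Rs_v/s_u\le1/(GR)$. Hence $1\le w_u\le2$, and $\gamma_u$ is within a factor $2G$ of $p_u$. By (6), $\lambda_v\ge1/2$. So $w_v(\ell)$ lies between one half of $\sum_k\gamma_u(k)\theta(k,\ell)$ and the whole sum. Including the message error, the agreement is up to $8G^3\le G^4$. □

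GATE is a working object with active labels $+$ and $-$, all of whose contacts are arrows. Its *value* is
$$z_v=\mathrm{clip}\big(\log_R(p_v(+)/p_v(-))\big),$$
where clip projects onto $[-1,1]$. The value is *Boolean* if it is $\pm1$.

Take an arrow from a gate $u$ whose table is $R$ on equal labels and 1 on different labels. Up to $G^4$, it multiplies the odds at $v$ by $\varphi_R(p_u(+)/p_u(-))$, which is within a factor 2 of $R^{z_u}$. Exchanging the columns changes the sign of the exponent. With parallel arrows and a unary potential $R^{a_0}$ on $+$, we obtain for any integer coefficients
$$z_v=\mathrm{clip}\Big(a_0+\sum_ua_uz_u+e\Big),\qquad |e|\le5\deg(v)\log_RG\le1.\tag{7}$$
We specify a gate by its affine expression. On Boolean values, $\pm2z$ copies or negates, and $2z+2z'-2$ is a conjunction. So every Boolean circuit can be built. A conjunction has value $-1$ as soon as one input does, whatever the other input is.

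### 4.2. The tower

TOWER has layers $0,\dots,L$, which are alternately copies of the points and of the windows of Lemma 5. Their labels become active labels. The level of layer $i+1$ is one less than that of layer $i$, so the scale grows upward.

Between consecutive layers, each edge of the graph is represented by $T=10^5q$ parallel contacts. Their table is $H$ on compatible pairs and 1 elsewhere. For such a contact, let $C_v(k)$ be the set of labels of $v$ compatible with label $k$ of $u$. Put $\Gamma=G^{17}$.

**Lemma 10.** *Each tower contact satisfies, in both directions:*

1. *$w_v(\ell)\le1+GH^2p_u(C_u(\ell))$;*
2. *$w_u(k)\,w_v(\ell)\ge Hp_u(k)/\Gamma$ if $k$ and $\ell$ are compatible;*
3. *$p_v(C_v(k))\ge p_u(k)/\Gamma$ if $w_u(k)\ge2$.*

*Proof.* By (5), $\gamma_u\le GHp_u$. This gives the first claim.

By Lemma 8, $s_u/s_v\ge G^{-13}$. We have $\lambda_vZ_u\ge G^{-15}/2$. This is clear if $\lambda_v\ge1/2$. Otherwise $\lambda_u\ge1/2$ by (6), and (5) gives $\lambda_vZ_u\ge G^{-2}\lambda_uZ_vs_u/s_v$. The second claim now follows from
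$$w_v(\ell)\ge\lambda_v(H-1)\gamma_u(k)\ge\frac{\lambda_vZ_u(H-1)p_u(k)}{G\,w_u(k)}.$$

If $w_u(k)\ge2$, then $\lambda_uH\gamma_v(C_v(k))\ge w_u(k)/2$. By (5), the set $\{k\}\times C_v(k)$ has pairwise belief at least $s_up_u(k)/(2G)$. This belief is at most $Gs_vp_v(C_v(k))$, which gives the third claim. □

Two more constructions connect a tower to gates.

CONTROL is an arrow from a gate to a tower object, one for each active label $k$ of the object. Its table is 1 on the pair $(-,k)$ and $R$ elsewhere. The gate value $1$ *allows* $k$, and the value $-1$ *forbids* it. Apart from the error in Lemma 9, the first multiplies $k$ by a factor in $[1/2,1]$, and the second by at most $2/R$.

Suppose that all controls of an object $v$ are Boolean and some label is allowed. Since $\Delta\ge T$,
$$p_v(\text{forbidden labels})\le4qH^{2\Delta}/R\le\sigma.\tag{8}$$

SENSOR reads an active label $k$ of a tower object $v$. One arrow leads from $v$ to a gate, treating $k$ as $+$ and all other active labels as $-$. A chain of gates $2z$ follows.

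Put $\iota=\log_RG$. If $p_v(k)\ge1-2\sigma$, then the first gate has value at least $80\iota$ by (7). Each inner gate of the chain has degree 5, so it turns such a value $z$ into at least $\min\{1,2z-25\iota\}\ge\min\{1,3z/2\}$. After $\mathcal O(\log(1/\iota))$ gates the value is 1. One last gate copies it and serves as the output. Likewise, the output is $-1$ if $p_v(k)\le2\sigma$.

We attach a sensor to every active label in layers $L-1$ and $L$. Thus a tower object has at most $3q$ edges other than tower contacts.

For a valid $(t,x)$, let $a_v$ be the honest label of $v$. Call $v$ *settled* if $p_v(a_v)\ge1-2\sigma$. The next lemma says that a valid key climbs the tower, however high it is.

**Lemma 11.** *Let $(t,x)$ be valid and let all controls of a tower be Boolean. Suppose they allow only the honest labels in layer 0, and exactly the labels admissible for $t$ in the other layers. Then either a collision can be computed, or at least a quarter of layer $L-1$ or of layer $L$ is settled.*

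*Proof.* By (8), layer 0 is settled, and the inadmissible labels have mass at most $\sigma$ in every $p_v$. So each unsettled $v$ has an admissible *rival* $r_v\ne a_v$ with $p_v(r_v)\ge\sigma/q$.

*Wrong labels have little support.* Let $uv$ be a random contact between two given consecutive layers, taken in either order. We may assume that
$$\mathbb E\big[\mathbf 1_{v\text{ unsettled}}\;p_u(C_u(r_v))\big]\le2\sigma,\qquad \mathbb E\big[p_u(C_u(a_v)\setminus\{a_u\})\big]\le2\sigma.\tag{9}$$
Indeed, suppose one bound fails. Discard the inadmissible labels, which loses at most $\sigma$. Then replace each $p_u$ by its best admissible label. We obtain a partial labeling in which more than a fraction $\sigma$ of the edges carry compatible pairs not honest for $x$. Complete it arbitrarily on the points. The list in Lemma 5 then contains a second key valid for $t$.

*Unsettled objects get few honest votes.* For unsettled $v$ we have $p_v(a_v)/p_v(r_v)\le q/\sigma$. The edges other than tower contacts change this ratio by at most $G^{15q}$ in total. Each tower contact contributes $w_v(a_v)/w_v(r_v)$, up to $G$. There are at least $T$ tower contacts at $v$, and $G^{15q}q/\sigma\le G^T$. Averaging over them gives
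$$\operatorname{avg}\log w_v(a_v)\le\operatorname{avg}\log w_v(r_v)+2\log G .$$
Now average over the layer, counting settled objects as zero. By Lemma 10(1), (9) and Jensen's inequality, the first term on the right contributes at most $\log(1+2GH^2\sigma)\le\log G$. At least half of the layer's tower contacts lead to a given neighboring layer, and all votes are at least 1. For the contacts to that layer we thus have
$$\mathbb E\big[\mathbf 1_{v\text{ unsettled}}\log w_v(a_v)\big]\le6\log G.\tag{10}$$

*Regular contacts.* Call a contact $uv$ *regular* if, in both directions,

- $w_v(a_v)<H^{1/3}$ whenever $v$ is unsettled, and
- $p_v(C_v(a_u)\setminus\{a_v\})\le1/H$.

By (9), (10) and Markov's inequality, the fraction of irregular contacts between two layers is at most $36/4000+4\sigma H<1/100-\sigma$. So by Lemma 5(1), two sets in consecutive layers are joined by a regular contact whenever the product of their densities is at least $1/100$.

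Let $uv$ be regular and let $p_u(a_u)\ge1/(4\Gamma)$. We claim that
$$u\text{ or }v\text{ is settled},\qquad\text{and}\qquad p_v(a_v)\ge p_u(a_u)/(2\Gamma).\tag{11}$$
This is clear if $v$ is settled. Otherwise Lemma 10(2) gives $w_u(a_u)\ge H^{2/3}/(4\Gamma^2)\ge H^{1/3}$, so $u$ is settled by regularity. Lemma 10(3) then gives $p_v(a_v)\ge p_u(a_u)/\Gamma-1/H$, which proves (11).

*Climbing.* Let $i$ be the highest layer of which at least a quarter is settled, and suppose $i\le L-2$. By (11), no regular contact joins its settled objects to an object of layer $i+1$ with $p_v(a_v)<1/(4\Gamma)$. The latter objects therefore have density less than $1/25$.

Consequently, more than half of layer $i+1$ is unsettled and has $p_v(a_v)\ge1/(4\Gamma)$. More than half of layer $i+2$ is unsettled. A regular contact joins these two sets, which contradicts (11). □

### 4.3. The algorithm

The model consists of SCALES, a circuit, and $n$ towers that act as the digits of a binary counter. We identify the gate values $1,-1$ with the bits $1,0$. Tower $j$ produces a digit $\beta_j$ and is meant to hold the key for the time
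$$t_j=\sum_{i<j}\beta_i2^{n-i}+2^{n-j}.$$
Let $B$ be the number of sensors of one tower. For $j=1,\dots,n$, build the following.

1. A Boolean circuit computes from $\beta_1,\dots,\beta_{j-1}$ which labels are admissible for $t_j$. Binary trees of copying gates pass the results to the controls of layers $1,\dots,L$.

2. Each sensor output $z$ feeds the gates $24Bz+4c-24B-2$ for $c=1,\dots,12B$. By (7), at most one of them is not Boolean, and all of them equal $z$ if $z$ is Boolean. Call $c$ *clean* if the $c$-th gate of every sensor is Boolean. At most $B$ indices are not clean.

3. For each $c$, a Boolean circuit called a *reader* takes $t_j$ and the $c$-th gates. It gives each object of the top two layers the first label whose bit is set, or a default label if there is none. It then applies Lemma 5(3) twice: to the labeling of the points, and to the point labeling that is compatible on the most edges with the admissible window labels. It reports the first key found, if any.

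4. Reader $c$ outputs $f_c=1$ if it reports a key, and $f_c=-1$ otherwise. For each position $i$ it also outputs two Boolean values. Their sum $o_{c,i}$ is $\pm2$ according to the $i$-th bit of the key, and 0 if there is no key.

5. The digit $\beta_j$ is the gate $\sum_cf_c$. The $i$-th bit of the *stored key* $x^j$ is the conjunction of $\beta_j$ with the gate $\sum_co_{c,i}$.

The construction is completed as follows.

6. A Boolean circuit computes $t=\sum_j\beta_j2^{n-j}$. It selects $x=x^j$ for the last $j$ with $\beta_j=1$, or $x=0^n$ if there is none. It outputs $y=\mathrm{next}(t,x)$.

7. The $i$-th bit of the *seed* of tower $j$ is the gate $\sum_co_{c,i}+4By_i$, where the sum runs over the readers of this tower and $y_i\in[-1,1]$ is a gate value. A Boolean circuit computes the honest labeling for $t_j$ and the seed. The controls of layer 0 allow only these labels.

**Lemma 12.** *Either a collision can be computed from the fixed point, or the pair $(t,x)$ of Step 6 is an end.*

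*Proof.* Assume that none of the comparisons of keys and applications of Lemma 11 below yields a collision.

We use the following observation. *If $\beta_1,\dots,\beta_{j-1}$ are Boolean and the seed of tower $j$ is a key valid for $t_j$, then every clean reader of this tower reports that key.*

Indeed, by Lemma 11 a quarter of one of the top two layers is settled, and a clean reader sees the honest labels on these objects. Together with the honest labeling of the other side, they make a quarter of the edges compatible. If the settled layer consists of windows, the point labeling chosen in Step 3 does at least as well. By Lemma 5(3) the reader finds a valid key. There is no collision, so this key is the seed.

We now show by induction that $\beta_j$ and $x^j$ are Boolean, and that $(t_j,x^j)$ is valid if $\beta_j=1$. The clean readers that report a key all report the same one. There are two cases.

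- Fewer than $4B$ clean readers report a key. Then $\sum_cf_c\le-2B$, so $\beta_j=0$ and $x^j=0^n$.
- At least $4B$ clean readers report a key. Then each $\sum_co_{c,i}$ has the sign given by this key and absolute value at least $6B$. Hence the seed is this key, whatever the values $y_i$ are. By the observation, all clean readers report it. So $\beta_j=1$ and $x^j$ is this key.

For the last $j$ with $\beta_j=1$ we have $t_j=t$. Therefore $(t,x)$ is valid.

Suppose it is not an end. Then some digit is 0, and for the last such index $j$ we have $t_j=t+1$. Thus $y$ is valid for $t_j$. Each clean reader of tower $j$ reports $y$ or nothing. The other readers contribute at most $2B$ in absolute value to each sum in Step 7, so the seed is $y$. By the observation, $\beta_j=1$, a contradiction. □

### 4.4. The length of the encoding

It remains to choose the levels and the height $L$. In this subsection, *polynomial* means polynomial in the size bound of Lemma 5.

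The graph, the multiplicity $T$ and the Boolean circuits have polynomial size and do not depend on $R$ or $L$. The gates added by lengthening the sensor chains or enlarging the copying trees have bounded degree. Hence $\Delta$ is polynomial and can be fixed first. It determines $R$ and the sensor chains.

Ignore the controls of the layers 0, and contract each tower to one vertex. The arrows then form an acyclic graph. Its depth is at most $D_1+\mathcal O(n\log L)$, where $D_1$ is polynomial and independent of $L$.

Give each vertex of depth $i$ the level $(2\log R+10)\,i$. For a tower, this is the level of its top layer. All arrows of the acyclic graph now span enough levels. The ignored arrows do so too, provided that
$$L\ge(2\log R+10)\big(D_1+\mathcal O(n\log L)+1\big).$$
A polynomial $L$ satisfies this inequality. Then $D$ and $N$ are polynomial, and so are the logarithms of $J,Y,U,X,W$. All potentials are powers of two. Together with Lemma 12, this proves Theorem 6.

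*Proof of Theorem 1.* By assumption, there is $\delta>0$ such that LINE cannot be solved in time $2^{\mathcal O(n^\delta)}$. Take $d=\lceil2/\delta\rceil$, and let $G$ be the least power of two with $G\ge8q^{3c}$. If $c$ is small enough in terms of $d$ and $q$ is large enough, Theorem 6 applies and uses at most $q$ labels.

By Lemma 4, a $q^c$-fixed point of an ordinary model with $q$ labels solves the instance. For fixed $q$, this model has size $2^{\mathcal O(n^\delta)}$. A polynomial-time algorithm would contradict the choice of $\delta$. □

*Proof of Theorem 2.* Take $d=\lceil\log n\rceil$, an integer $a>6/\delta$, $G_0=2^{d^a}$ and $G=8G_0^3$. Theorem 6 and Lemma 4 give a model of quasi-polynomial size with $\log q=\mathcal O(d^{a+6})$. Its $G_0$-fixed points solve the instance, and $(\log q)^{1-\delta}\le\log G_0$ for large $n$. □

## 5. Reducing the factor $q$ to linear optimization over a local marginal polytope

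For the upper bound we solve the zero-temperature equations. They are known to have a solution [17]. Werner [19] observed experimentally that one can be reached without changing the active labels found by max-sum diffusion. The argument below follows this observation.

*Proof of Theorem 3.* Compute an optimum $\boldsymbol\mu$ of the LP relaxation and an optimum of its dual. By complementary slackness [18], we obtain numbers $\phi_{uv}(\ell)$ and $\eta_u$ such that the weights
$$g'_u(k)=g_u(k)+\sum_{v\in N_u}\phi_{vu}(k)-\eta_u,\qquad g'_{uv}(k,\ell)=g_{uv}(k,\ell)-\phi_{vu}(k)-\phi_{uv}(\ell)$$
are non-negative and vanish on the support of $\boldsymbol\mu$.

Set $y_{uv}(\ell)=0$ whenever $\mu_v(\ell)>0$. For the other components, solve
$$y_{uv}(\ell)=\min_k\Big[g'_{uv}(k,\ell)+g'_u(k)+\sum_{w\in N_u\setminus\{v\}}y_{wu}(k)\Big].\tag{12}$$
On non-negative arguments, each bracket is monotone and at least as large as each of its arguments. So Knuth's generalization of Dijkstra's algorithm [10] finds a non-negative solution in polynomial time. The solution is finite, because any $k$ with $\mu_u(k)>0$ gives a finite bracket.

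Equation (12) also holds when $\mu_v(\ell)>0$. In that case some $k$ has $\mu_{uv}(k,\ell)>0$, and its bracket is zero.

Put $m_{uv}=2^{-y_{uv}-\phi_{uv}}$. By (12), this vector is proportional to the update (1) with the sum replaced by a maximum. A sum of $q$ positive terms lies between its largest term and $q$ times that term. Hence the messages form a $q$-fixed point. □

## 6. Consequences

Under the assumption of Theorem 1, the smallest residual in the log-messages that polynomial time can guarantee is $\Theta(\log q)$ as $q$ grows. The upper bound ignores entropy altogether. In the worst case and for large $q$, no efficient treatment of the Bethe entropy reduces this residual by more than a constant factor.

Under the same assumption, Shin's question [15] has a negative answer for general pairwise models. This holds for a fixed number of labels and a fixed $\varepsilon$. The conclusion does not depend on the form of the algorithm. It covers damping, every efficiently computable initialization and schedule, and the convergent methods of [21, 8]. It is also separate from the hardness of computing true marginals, since any approximate fixed point is accepted, however poor its beliefs are.

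The result has limits. The construction uses unbounded degrees and exponentially small beliefs, so it says nothing about bounded potentials or additive errors. It needs a large number of labels, and the exponent $c$ is small and depends on the assumed hardness. The reductions take subexponential or quasi-polynomial time. We do not know whether a polynomial-time reduction exists for the factor $q^c$, or whether the true threshold is $q^{1-o(1)}$.
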